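# Finding an Eulerian Cycle Takes Less Transformer Width Than Checking One

Claude

*Autonomous unpublished manuscript*

## Abstract

Sufficiently wide transformers can solve graph problems in a constant number of layers. Yehudai et al. (2025) ranked graph tasks by the width they need and placed Eulerian cycle verification at the top: under the 1 vs. 2 cycle conjecture, it needs width nearly quadratic in the number of vertices $n$. We ask how much width is needed to *produce* an Eulerian cycle. We show that constant depth and width $O(n)$ suffice for undirected graphs, and that width $O(n^{1+\epsilon})$ suffices for directed multigraphs. Under the same conjecture, the undirected bound has the optimal exponent, while verification needs nearly quadratic width even on the complete graph. Our construction also computes Eulerian cycles and Eulerian orientations deterministically in $O(1)$ rounds of the congested clique, improving the previous $O(\log n\log^* n)$ bound for orientations.

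## 1 Introduction

Graph problems are a standard way to measure what a transformer of a given size can compute. Yehudai et al. [18] give the model one token per vertex, holding that vertex's adjacency row. They fix the depth and ask how the width must grow with $n$. Width $O(n^2)$ always suffices, since one token can then hold the whole graph.

The one task they show to need almost this much is *Eulerian cycle verification*. Each vertex is told which edge follows each of its incoming edges, and the model must decide whether these instructions trace a single cycle through all the edges. Under the 1 vs. 2 cycle conjecture, width $n^{2-\epsilon}$ forces depth $\Omega(\log n)$.

Checking a solution is usually no harder than finding one. One might therefore conclude that Eulerian cycles are out of reach for shallow models of subquadratic width. We test this conclusion by asking:

> *How wide must a constant-depth transformer be to produce an Eulerian cycle, rather than check one?*

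Section 4 shows that linear width is enough for undirected graphs, and nearly linear width for directed ones. The output has exactly the format that the verifier takes as input. Section 5 shows that verification remains hard on simple graphs, so the gap holds within a single class of inputs. Table 1 summarizes the results.

| Task at constant depth | Sufficient width | Insufficient width |
|---|---|---|
| Construction, undirected | $O(n)$ (Theorem 4.1) | $n^{1-\epsilon}$, even for degree 2 (Theorem 4.4) |
| Construction, directed | $O(n^{1+\epsilon})$ (Theorem 4.3) | $o(n/\log n)$ (size of the output) |
| Verification | $O(n^2)$ | $n^{2-\epsilon}$, even on the complete graph (Theorem 5.1) |

*Table 1: Theorems 4.4 and 5.1 assume the 1 vs. 2 cycle conjecture. The other entries are unconditional.*

## 2 Related Works

**Transformers on graph tasks.** Sanford, Hsu and Telgarsky [15] related transformers to massively parallel computation (MPC), and Sanford et al. [16] used this relation to classify graph tasks. Yehudai et al. [18] studied the regime of large width and proved the verification lower bound for directed multigraphs with loops. Bechler-Speicher et al. [3] compare adjacency rows with other tokenizations. We know of no earlier constant-depth construction of Eulerian cycles with subquadratic width.

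**Eulerian cycles in parallel.** The classical parallel algorithms [1, 2] take logarithmic time. They pair the edges at each vertex arbitrarily, identify the resulting closed trails, and merge them. The middle step contains the verification problem, so we cannot use it.

The closest algorithmic result is due to Forster and de Vos [6]. They find an Eulerian orientation in the congested clique in $O(\log n\log^* n)$ rounds, or $O(\log n)$ rounds with randomness. These are the best bounds that we know of.

Replacing trails by single edges is a familiar device [6, 7, 8], as is repeatedly sparsifying pieces of a graph on separate machines [9, 11]. With linear memory, such sparsification takes the square root of the average degree in each phase, which leads to order $\log\log n$ phases. Our main new step replaces the degree by its logarithm.

**Construction versus verification.** In the CONGEST model, Das Sarma et al. [4] showed that verifying a spanning tree can be harder than building one. Their gap comes from bottlenecks in the communication network. In our setting every token can attend to every other token.

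## 3 Problem setting and notations

### 3.1 Transformers

We use the model of [18]. There are $n$ tokens, indexed by the vertices $0,\dots,n-1$. An MLP is an arbitrary function of one token and its index. An initial MLP maps the input of token $v$ to $z_v\in\mathbb R^m$, where $m$ is the *width*. In [18] this initial MLP costs one idle attention layer.

Each of the $L$ layers has $H$ heads. A head with matrices $Q,K,V$ gives token $v$ the vector
$$\frac{\sum_u\alpha_{vu}Vz_u}{\sum_u\alpha_{vu}},\qquad \alpha_{vu}=\exp\Big(s_{vu}-\max_{u'}s_{vu'}\Big),\qquad s_{vu}=\langle Qz_v,Kz_u\rangle .$$
The outputs of the heads are added to $z_v$, and an MLP is applied. Parameters and embeddings have magnitude at most $2^p$, where $p=O(\log n)$. They, the weights $\alpha_{vu}$ and the head outputs are rounded to multiples of $2^{-p}$.

Our constructions use one head, and our lower bounds apply to $mH$. A *word* is $O(\log n)$ bits, and $\log$ has base two.

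### 3.2 Graph inputs and tasks

Token $v$ receives row $v$ of the adjacency matrix. Undirected inputs are simple. Directed inputs may have loops and parallel edges, with all in-degrees and out-degrees at most $n$. An edge is named by its endpoints and, if necessary, a copy number.

A *trail* is a walk with no repeated edge. It is *closed* if its ends coincide and *open* otherwise. An *Eulerian cycle* is a closed trail containing every edge. Its *fragments at $v$* are the ordered pairs of consecutive edges through $v$. In a simple graph, we write $(a,v,b)$ for the fragment in which $av$ is followed by $vb$.

- **Construction.** The graph is connected and has an Eulerian cycle. Every token $v$ must output the fragments at $v$ of one common Eulerian cycle.
- **Verification.** Token $v$ also receives a list of at most $n$ fragments at $v$. Token $0$ must decide whether the lists are exactly the fragments of an Eulerian cycle.

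### 3.3 Parallel models

The *congested clique* has one processor per vertex. In each round, every processor may send a separate word to every other processor.

In *MPC* with local memory $s$, each machine stores, sends and receives at most $s$ words per round. Local computation is unrestricted. Our lower bounds use the following standard assumption [15, 16], which we need only for deterministic protocols.

**Conjecture 3.1 (1 vs. 2 cycles).** *Fix $\delta<1$ and a polynomial bound on the number of machines. An MPC protocol with local memory $O(N^\delta)$ that distinguishes one $N$-cycle from two $N/2$-cycles, given as a list of edges, needs $\Omega(\log N)$ rounds.*

## 4 The width needed to construct an Eulerian cycle

This section gives our two constructions and a lower bound. The proofs are in Appendix A.

### 4.1 A linear width solution for undirected graphs

**Theorem 4.1.** *There is a transformer with $O(1)$ layers, one head and width $O(n)$ that constructs an Eulerian cycle of every connected undirected graph with even degrees. It also outputs the position of every edge on the cycle.*

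The idea is to choose the pairing of edges so that the resulting trails are easy to follow. Assign each edge to one of its endpoints. Vertex $u$ sorts the other endpoints of its edges as $a_1\le a_2\le\cdots$ and replaces each path $a_{2i-1},u,a_{2i}$ by an edge $a_{2i-1}a_{2i}$.

Place the vertices on a line. The edges created by $u$ span non-overlapping intervals, so *every gap in the line is crossed by at most $n$ new edges*. Now group the new edges by the smallest dyadic interval containing their endpoints. All edges in a group cross the same gap, so the group fits in one token.

That token joins the edges of its group into trails, leaving at most one trail end at each vertex. Each vertex belongs to only $O(\log n)$ dyadic intervals, so the maximum degree falls to $O(\log n)$. A second application reduces it to $O(\log\log n)$, where local symmetry breaking leaves $O(n)$ edges. One token handles these, and a spanning tree tells us how to merge the closed trails found along the way.

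All local computations take polynomial time, so the MLPs can be ReLU networks of polynomial size. The proof also gives a distributed algorithm.

**Corollary 4.2.** *The congested clique can deterministically compute each of the following in $O(1)$ rounds:*

1. *An Eulerian cycle, with edge positions, of a connected undirected graph with even degrees.*
2. *An orientation of any undirected graph in which in-degree and out-degree differ by at most one at every vertex. If all degrees are even, this is an Eulerian orientation.*

### 4.2 A nearly linear width solution for directed multigraphs

In a directed graph, a vertex must pair an incoming edge with an outgoing edge. The resulting intervals may overlap, so we need a different argument.

**Theorem 4.3.** *For every fixed $\epsilon\in(0,1)$, there is a transformer with $O(1/\epsilon^2)$ layers, one head and width $O_\epsilon(n^{1+\epsilon})$ that solves the construction task on directed multigraphs and outputs the edge positions.*

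We repeatedly split the edges into color classes in which in-degrees and out-degrees nearly agree. Once a class fits in a token, it decomposes into closed trails and a small number of open trails. Replacing the open trails by edges shrinks the graph by a factor of $n^{\Omega(\epsilon)}$.

### 4.3 Nearly linear width is necessary

The output of a token determines its adjacency row, so construction always needs width $\Omega(n/\log n)$. The exponent remains one even when each output is a single fragment.

**Theorem 4.4.** *Assume Conjecture 3.1 and fix $\epsilon>0$. For even $n$, a transformer with $mH\le n^{1-\epsilon}$ that solves the construction task on all undirected $n$-cycles has depth $\Omega(\log n)$.*

On a cycle, construction means choosing a consistent direction. The proof reconnects two edges crosswise and uses the new directions to tell whether those edges came from the same cycle.

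## 5 The width needed to verify an Eulerian cycle

The lower bound of [18] uses parallel edges and loops, while Theorem 4.1 concerns simple graphs. We close this gap by proving hardness on one fixed simple graph.

**Theorem 5.1.** *Assume Conjecture 3.1 and fix $\epsilon\in(0,1)$. For odd $n$, a transformer with $mH\le n^{2-\epsilon}$ that solves the verification task on the complete graph has depth $\Omega(\log n)$. The same holds for directed verification on regular tournaments.*

The proof, in Appendix B, starts from the doubling and projection argument of [18]. We make the projected graph simple by routing its edges through an edge coloring. We then use our own construction to extend the fragments to the rest of the complete graph.

**Remark 5.2.** Our transformer can certify the cycle that it builds. Given edge positions, it suffices to check that the fragments are locally consistent and that each advances the position by one modulo $|E|$. The difficulty in Theorem 5.1 lies in recovering positions for fragments chosen by someone else.

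## 6 Discussion and Future Work

Under the 1 vs. 2 cycle conjecture, constructing and verifying an Eulerian cycle at constant depth have width exponents one and two, respectively. A verification lower bound can therefore greatly overstate the width needed to produce a solution.

We have not determined whether directed graphs admit constant depth at width exactly $O(n)$. It would also be interesting to know the width needed to sample a nearly uniform Eulerian cycle, since sampling removes the freedom that our construction uses. Finally, our results concern expressivity, and we have not tested whether training finds these solutions.

## Appendix A: Proofs from Section 4

We assume throughout that $n$ is sufficiently large. Bounded values of $n$ are handled by collecting the graph in one token.

### A.1 Communication between tokens

We use four known deterministic algorithms. The first three take $O(1)$ rounds of the congested clique.

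- **Routing** [12, Theorem 3.7]. Any collection of one-word messages can be delivered if each processor sends and receives $O(n)$ of them.
- **Sorting** [12, Theorem 4.5]. If each processor has at most $n$ keys of $O(1)$ words, processor $i$ can obtain the keys with ranks in $[in,(i+1)n)$.
- **Spanning forest** [14, Theorem 2.3]. A spanning forest of the input graph can be computed.
- **Local independent set** [13]. In a graph of maximum degree $D$ with distinct $O(\log n)$-bit vertex names, a maximal independent set can be computed in $O(D^2+\log^*n)$ rounds of communication between neighbors. One computes Linial's $O(D^2)$-coloring and processes the colors in order.

Any $O(n)$ words in total can be made public in $O(1)$ rounds. The processors announce how many words they have, spread them evenly by routing, and broadcast them.

In a *window read of radius $w\ge1$*, each processor posts $O(n)$ words, and processor $v$ receives the posts of all $u$ with $|u-v|\le w$. A *$w$-protocol* is a deterministic algorithm whose steps are congested clique rounds or window reads of radius $w$. If $w=O(1)$, routing implements each window read in $O(1)$ rounds.

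**Lemma A.1.** *Let $w\le n$. An $R$-step $w$-protocol with $O(n)$ input and output words per processor can be implemented by a transformer with $R$ layers, one head and width $O(Rwn)$.*

*Proof.* Token $v$ stores its input, everything it has received, and the unit vector $e_v\in\mathbb R^n$. The MLPs perform the local computations. Each head writes into a block that the preceding MLP set to zero, and the residual connection preserves everything else.

Consider a congested clique round. Encode the message from $u$ to $v$ as $\mu_{uv}\in\{1,\dots,M\}$, where $M=\mathrm{poly}(n)$, and set $\mu_{vv}=1$. Token $u$ uses the key $(\ln\mu_{uv})_v$, the query $e_u$ and the value $e_u$. Without rounding, coordinate $u$ of the output at $v$ is
$$\beta_u=\frac{\mu_{uv}}{\sum_{u'}\mu_{u'v}},$$
so $\mu_{uv}=\beta_u/\beta_v$. Every attention weight is at least $1/M$, and every $\beta_u$ is at least $1/(nM)$. Rounding therefore changes each $\beta_u$ by a relative error of $O(nM2^{-p})$, and the ratio by $O(nM^2 2^{-p})$. For a suitable $p=O(\log n)$, the nearest integer is $\mu_{uv}$.

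For a window read, the value vector has $2w+1$ slots of $O(n)$ coordinates. Token $u$ writes its post in slot $u\bmod(2w+1)$ and zeros elsewhere. Its key is $e_u$. The query of $v$ is $p+2$ times the indicator vector of its window. The rounded weights are one inside the window and zero outside it. Tokens in the window use distinct slots, so $v$ recovers their posts by multiplying by the window size and rounding. ∎

Suppose each processor holds at most $n$ records of $O(1)$ words, each with a distinct name and a *label*. A *batch* is the set of records with one label.

**Lemma A.2 (batch operation).** *Suppose every batch has at most $wn$ records. Let $f$ map a record and its batch to $O(1)$ words. In $O(1)$ steps of a $w$-protocol, every processor can learn $f$ for each of its records.*

*Proof.* Sort by label and then by name. Each batch occupies at most $wn$ consecutive ranks. After one window read, a processor therefore knows the entire batch of every record it obtained from the sort. It evaluates $f$ and routes the answers back. ∎

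### A.2 Contracting and merging trails

The *holder* of an input edge is its smaller endpoint, or its tail in the directed case. Each processor holds at most $n$ edges. The record of an edge contains its name, its ordered endpoints and a *length*, initially one.

A *contraction* of a multigraph is specified by a partition of its edges into batches. Within each batch, start with the one-edge trails. Using a fixed deterministic rule, concatenate two open trails at a common end for as long as this is possible. In the directed case, concatenation must respect directions.

The resulting closed trails are *retired*, meaning that they are removed and stored. Each open trail becomes one edge of a new, loopless multigraph. Every trail inherits the name and holder of its first edge, and its length is the sum of its edges' lengths. A contraction is one batch operation, and each processor still holds at most $n$ edges afterwards.

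For a directed edge set $F$, define its *imbalance* by
$$b(F)=\tfrac12\sum_v|\delta_F(v)|,\qquad \delta_F(v)=\operatorname{out}_F(v)-\operatorname{in}_F(v).$$
Contractions have the following properties.

- **(C1)** Degrees do not increase. Their parities are preserved, and in the directed case so is $\delta_E$.
- **(C2)** An undirected batch leaves exactly one edge end at each vertex of odd degree in that batch, and none elsewhere.
- **(C3)** A directed batch $F$ leaves exactly $b(F)$ edges.

For (C1), every passage through a vertex removes two edge ends, one entering and one leaving. For (C2), no two remaining open trails share an end, so parity determines where the ends lie. For (C3), no vertex both starts and ends open trails, so exactly $\max(\delta_F(v),0)$ of them start at $v$.

**Lemma A.3.** *Suppose $R$ contractions, with batches of size at most $wn$, have reduced a connected input graph $G$ to a graph with no edges. Then $O(R)$ further steps of a $w$-protocol construct an Eulerian cycle of $G$, with edge positions.*

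*Proof.* **Expanding the trails.** The retired trails expand into a partition of $E(G)$ into closed trails. We give every input edge its direction and position on its closed trail, together with that trail's name and length.

Process the contractions in reverse order. A retired trail starts at position zero in its stored direction. An open trail has already received a direction and starting position as an edge of the next graph. In either case, its holder attaches this information, and the name and length of the closed trail, to the record of its first edge.

Repeat the batch operation with the old labels, recomputing the same trails. Suppose a trail starts at position $o$ and visits $f_1,\dots,f_k$ in its assigned direction. Then $f_i$ receives its direction, the starting position $o+\sum_{j<i}\operatorname{length}(f_j)$, and the other attached information. The whole pass takes $O(R)$ steps. The same pass can deliver any $O(1)$ words from the holder of each retired trail to all its input edges.

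The holder $v$ of a retired trail lies on the expanded trail, because $v$ is an endpoint of the input edge that names it. From that edge's position and direction, $v$ knows a position at which the trail leaves $v$.

**Merging the trails.** Compute a spanning tree of the underlying undirected graph, and choose one input edge for each tree edge. Make the expanded records of these $n-1$ edges public. Call a closed trail *main* if it contains a chosen edge.

Cut the main trails immediately before and after every chosen edge. This gives at most $2(n-1)$ directed pieces. Their endpoints, lengths and positions are determined by the public records.

Each vertex $v$ also rotates the non-main trails that it holds so that they start at $v$, and concatenates them. This requires only their lengths and the positions just described. If there are any such trails, $v$ announces their total length, and they form one further piece, a loop at $v$.

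Regard the pieces as edges of a directed multigraph. Its in-degrees equal its out-degrees, since it is a union of closed trails. It is connected, since it contains the tree. All processors therefore compute the same directed Eulerian cycle of this public multigraph, and hence the starting position of every piece. Expanding the pieces gives an Eulerian cycle of $G$.

The final position of an edge on a main trail follows from its old position and the public data. For each non-main trail, the holder sends its rotation and final starting position through one more reverse pass. Finally, route every edge record to both endpoints. Each vertex pairs an edge entering at position $i$ with the edge leaving at position $i+1\bmod |E|$. ∎

### A.3 Proof of Theorem 4.1 and Corollary 4.2

To *park* an edge is to keep it in a singleton batch, where it is unchanged, until the last contraction. The next two lemmas are applied to the unparked edges.

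**Lemma A.4.** *Let $G$ be a loopless undirected multigraph of maximum degree at most $\Delta$, where $1\le\Delta\le n$. In $O(1)$ rounds, two contractions with batches of size at most $n$ reduce $G$ to at most $n$ parked edges and a multigraph of maximum degree less than $\log\Delta+3$.*

*Proof.* Assign each edge to its smaller endpoint. One batch operation sorts the edges assigned to each $u$ as
$$ua_1,\dots,ua_r,\qquad a_1\le\dots\le a_r.$$
If $r$ is odd, park the last edge. This parks at most $n$ edges in total.

For the first contraction, use the batches $\{ua_{2i-1},ua_{2i}\}$. Such a batch is retired if $a_{2i-1}=a_{2i}$, and otherwise becomes the edge $a_{2i-1}a_{2i}$. For fixed $u$, the intervals $[a_{2i-1},a_{2i})$ are disjoint. Hence, for every $x$,
$$\#\{\text{new edges }ab:\ a\le x<b\}\le n.\tag{1}$$

A dyadic interval is a set $[i2^j,(i+1)2^j)$. Let $\lambda=\lceil\log n\rceil$, and let $2^h$ be the largest power of two not exceeding $n/\Delta$. For the second contraction, label each new edge by the smallest dyadic interval of length at least $2^h$ that contains both endpoints.

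A batch whose interval has length $2^h$ contains at most $2^h\Delta\le n$ edges, by (C1). If the interval is longer, every edge of the batch has one endpoint in each half. All these edges cross the middle gap, so there are at most $n$ of them by (1).

Each vertex belongs to $\lambda-h+1$ dyadic intervals with lengths between $2^h$ and $2^\lambda$. By (C2), this bounds its degree after the contraction. Since $2^\lambda<2n$ and $2^h>n/(2\Delta)$, we have $\lambda-h+1<\log\Delta+3$. ∎

**Lemma A.5.** *Let $G$ be a loopless undirected multigraph of maximum degree at most $\Delta=\lceil\log(\log n+3)\rceil+3$. In $O(1)$ rounds, one contraction with batches of size at most $2\Delta+1$ reduces $G$ to at most $n$ edges.*

*Proof.* **Choosing the batches.** Route each edge to its endpoints. Every vertex pairs its incident edges, leaving at most one unpaired. Following the pairs partitions the edges into linear and cyclic sequences, which we call *strands*. Each linear strand has two unpaired ends, so there are at most $n/2$ linear strands.

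Let $\Lambda$ be the graph on $E(G)$ that joins two edges when they are paired. It has maximum degree two, and its components are the strands. Let $S$ be a maximal set of edges at pairwise $\Lambda$-distance greater than $\Delta$. Label every edge by its nearest member of $S$, breaking ties by name.

By maximality, every edge is within distance $\Delta$ of its label, so each batch has at most $2\Delta+1$ edges. A shortest path from an edge to its label stays in the same batch. Each batch is therefore a consecutive part of a strand, and hence a trail. By (C2), it leaves at most one edge.

A cyclic strand containing just one member of $S$ forms a batch with even degrees, and leaves nothing. Any other cyclic strand with $\ell$ edges contains at most $\ell/(\Delta+1)$ members of $S$. A linear strand with $\ell$ edges contains at most $\ell/(\Delta+1)+1$. Since $|E(G)|\le n\Delta/2$, the number of remaining edges is at most
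$$\frac{|E(G)|}{\Delta+1}+\frac n2\le n.$$

**Computing the labels.** The set $S$ is a maximal independent set in the $\Delta$-th power of $\Lambda$, which has maximum degree at most $2\Delta$. Choose the set produced by the local algorithm in A.1. The label of an edge then depends only on its $\Lambda$-ball of radius
$$\rho=O\big(\Delta(\Delta^2+\log^*n)\big)=O\big((\log\log n)^3\big).$$
This ball has at most $k=2\rho+1$ elements. We gather all these balls using the partition technique of [5].

For every edge, assemble at its smaller endpoint a *card* containing its name and the names of its $\Lambda$-neighbors. Each vertex has at most $\Delta$ cards. Partition the vertices into $q=O(k\Delta)$ blocks of at most $n/(k\Delta)$ vertices. Since $q^k=n^{o(1)}$, we have $\Delta q^k\le n$. We can therefore assign a separate processor to every $k$-tuple of blocks.

Send each such processor all the cards from its blocks. Every processor sends at most $\Delta q^k\le n$ cards and receives at most $n$, so routing applies. The cards of any one ball lie in at most $k$ blocks, and some processor receives them all.

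A processor can recognize a complete ball by following the neighbor names. For each complete ball, it computes the label of the center and returns it to the sender of the center's card. These replies obey the same load bounds. One more routing step brings the labels to the holders. ∎

*Proof of Theorem 4.1 and Corollary 4.2.* Apply Lemma A.4 with $\Delta=n$, and again with $\Delta=\log n+3$. Then apply Lemma A.5. At most $2n$ parked edges and $n$ other edges remain. Put all of them in one batch and perform a sixth contraction.

If the input degrees are even, (C1) and (C2) show that no edge remains. For a connected input, Lemma A.3 completes the Eulerian cycle. The whole algorithm is an $O(1)$-step $3$-protocol. This proves the first part of the corollary, and Lemma A.1 gives the theorem.

For an arbitrary undirected input, the sixth contraction leaves a matching, by (C2). Give its edges their stored directions, and expand them along with the retired trails as in Lemma A.3. This partitions the input into directed trails, with at most one open end at each vertex. The second part of the corollary follows. ∎

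### A.4 Proof of Theorem 4.3

We use a standard consequence of König's edge coloring theorem [17].

**Lemma A.6.** *Every directed edge set $F$ can be colored with $k$ colors so that, at every vertex $v$, each color has out-degree within one of $\operatorname{out}_F(v)/k$ and in-degree within one of $\operatorname{in}_F(v)/k$.*

*Proof.* Divide the edges leaving each vertex into groups of size $k$, with at most one smaller group. Do the same for the entering edges. Each edge joins an outgoing group to an incoming group, giving a bipartite multigraph of maximum degree at most $k$. By König's theorem, it has a proper $k$-edge-coloring. Every color appears once in each full group and at most once in each smaller group. ∎

*Proof of Theorem 4.3.* Put $k=\lceil n^{\epsilon/2}\rceil$, $w=k^2$ and $r=\lceil3/\epsilon\rceil$. For large $n$, we have $w\le n$ and
$$2r/k\le n^{-\epsilon/3}.\tag{2}$$
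Let $E$ be the current edge set, so that $|E|\le n^2$ and $b(E)=0$. We maintain a partition of $E$ into classes, initially just one.

In a *refinement*, every class $F$ with $|F|>wn$ is divided into
$$t=\Big\lceil\frac{|F|}{wn}\Big\rceil\le\frac{2|F|}{k^2n}$$
chunks of at most $wn$ edges. Color each chunk by Lemma A.6. Replace $F$ by the classes $F_1,\dots,F_k$, where $F_c$ contains the edges of color $c$ from all its chunks. Summing the bounds of the lemma over the chunks gives
$$|F_c|\le\frac{|F|}k+nt\le\frac{2|F|}k,\qquad |\delta_{F_c}(v)|\le\frac{|\delta_F(v)|}k+2t.$$
Consequently,
$$\sum_c b(F_c)\le b(F)+knt\le b(F)+\frac{2|F|}k.$$

A refinement takes $O(1)$ steps of a $w$-protocol. To form the chunks, sort the edges by class. Each processor announces the first and last classes it holds and its number of edges in each. Any other class it holds lies entirely within that processor. The announcements thus determine each edge's rank within its class and the size of that class, which are routed back to the holder. Coloring the chunks is one batch operation.

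Perform $r$ refinements. A class is named by a sequence of at most $r$ colors, which takes $O(\log n)$ bits. By (2), $n^2(2/k)^r\le n$, so all classes now have at most $wn$ edges. Their total imbalance is at most
$$2r|E|/k\le n^{-\epsilon/3}|E|.$$
Contract with the classes as batches. By (C3), at most $n^{-\epsilon/3}|E|$ edges remain. By (C1), the new graph has imbalance zero.

After $r$ repetitions of this procedure, at most $n$ edges remain. A final contraction with one batch removes them all. Lemma A.3 completes the cycle. The protocol has $O(r^2)$ steps, so Lemma A.1 gives depth $O(1/\epsilon^2)$ and width $O(r^2wn)=O_\epsilon(n^{1+\epsilon})$. ∎

### A.5 Proof of Theorem 4.4

We need a version of the simulation in [15] that also allows the width to exceed the number of tokens.

**Lemma A.7.** *Let $m,H\le\mathrm{poly}(n)$, and suppose machine $v$ holds the initial embedding of token $v$. An $L$-layer transformer can be evaluated in $O(L)$ MPC rounds, with local memory $O(mH+\sqrt n)$ and polynomially many machines.*

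*Proof.* A tree of fresh machines with depth two and fan-out $\lceil\sqrt n\rceil$ can copy a word to $n$ machines. It can also compute the sum or maximum of $n$ words.

Using separate trees for each coordinate, send $z_u$ and $z_v$ to a machine $(v,u)$. This machine computes the $H$ scores $s_{vu}$. For every $v$ and every head, a tree finds the maximum score and returns it to the machines $(v,u)$.

Machine $(v,u)$ now computes $\alpha_{vu}$ and $\alpha_{vu}Vz_u$ for every head, a total of $O(mH)$ words. Separate trees sum these quantities exactly over $u$ and deliver the results to machine $v$. That machine divides, rounds, adds the residual and applies the MLP. Each layer takes $O(1)$ rounds. ∎

*Proof of Theorem 4.4.* Let $T$ be the transformer, and let $C$ be a 1 vs. 2 cycle instance on $n$ vertices. Send each edge to the machines of its endpoints. These machines compute the initial embeddings, and we evaluate $T$ by Lemma A.7.

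Check whether the output gives every vertex one incoming and one outgoing edge, with both endpoints agreeing on each edge's direction. If it does not, answer "two cycles". Otherwise write $v^-$ and $v^+$ for the predecessor and successor of $v$.

Fix $s=0$. For every $t\notin\{s^-,s,s^+\}$, form a simple graph $C_t$ by replacing $ss^+$ and $tt^+$ with $st$ and $s^+t^+$. Evaluate $T$ on all these graphs in parallel. Call $t$ *exceptional* if exactly one of the following holds in the output on $C_t$:

- token $s$ names $t$ as its successor;
- token $s^+$ names $t^+$ as its successor.

If $C$ is one cycle, then every $C_t$ is a single cycle with cyclic order
$$s,t,\dots,s^+,t^+,\dots,s.$$
Both statements hold in one direction and neither holds in the other. No $t$ is exceptional.

If $C$ consists of two cycles, take $t$ on the cycle not containing $s$. Then $C_t$ is a single cycle with cyclic order
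$$s,t,\dots,t^+,s^+,\dots,s.$$
Exactly one statement holds in either direction, so $t$ is exceptional.

We answer "two cycles" exactly when some $t$ is exceptional. The copying of inputs and the aggregation of checks use the trees from Lemma A.7. The protocol takes $O(L+1)$ rounds with local memory $O(n^{1-\epsilon}+\sqrt n)$ and polynomially many machines. Conjecture 3.1 gives $L=\Omega(\log n)$. ∎

## Appendix B: Proofs from Section 5

### B.1 Proof of Theorem 5.1

Given a large odd $n$, set
$$N=2\lfloor n^{2-\epsilon/2}\rfloor,\qquad t=\lceil\sqrt N\rceil,\qquad q=\lfloor n^{\epsilon/8}\rfloor\le t.$$
Let $C$ be a 1 vs. 2 cycle instance on $\{0,\dots,N-1\}$. We turn it into a verification instance on the complete graph with $n$ vertices.

**Step 1: A permutation of arcs.** As in [18], replace every edge by two opposite arcs and introduce one place to turn around. For $v\ne0$, let $\pi(u,v)=(v,u')$, where $u'$ is the other neighbor of $v$. Let $\pi(u,0)=(0,u)$.

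The arcs of the cycle containing $0$ form one orbit of $\pi$. A second cycle, if present, contributes two more. Thus $\pi$ has one orbit exactly when $C$ is one cycle.

**Step 2: Coloring the arcs.** Put vertex $u$ in group $g(u)=\lfloor u/t\rfloor$. There are at most $t$ groups. We color the arcs so that arcs with the same tail group, or the same head group, have different colors.

Following the idea of defective edge coloring [10], put $(u,v)$ in class $(u\bmod q,\ v\bmod q)$. A class has at most $2\lceil N/q\rceil$ arcs. Within a class, at most $2\lceil t/q\rceil$ arcs have any given tail group, and the same holds for head groups. Greedy coloring therefore needs at most $4\lceil t/q\rceil$ colors per class. Giving the classes disjoint palettes uses at most $4q^2\lceil t/q\rceil\le8qt$ colors.

**Step 3: A simple graph.** Create vertices $x_i,x_i'$ for each group $i$, and $y_c,y_c'$ for each color $c$. Their number is at most $18qt=O(n^{1-\epsilon/8})<n$. Add isolated vertices to bring the total to $n$. Replace each arc $(u,v)$ of color $c$ by the path
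$$x_{g(u)},\quad y_c,\quad x'_{g(u)},\quad y'_c,\quad x_{g(v)}.$$

The four edges join different pairs of vertex types. Each of the first three determines $(g(u),c)$, and the last determines $(g(v),c)$. Either pair determines the arc, by Step 2. The paths are therefore edge-disjoint, and their union is a simple graph $G_0$.

Give each path its three internal fragments. If $(u,v)$ has color $c$ and $\pi(u,v)$ has color $d$, also add $(y'_c,x_{g(v)},y_d)$. These fragments partition $G_0$ into closed trails, one for each orbit of $\pi$. In particular, all degrees of $G_0$ are even.

**Step 4: Completing the graph.** Since $n$ is odd, the complement $G_1$ of $G_0$ also has even degrees. It is connected, since an isolated vertex of $G_0$ is adjacent to every other vertex in $G_1$. Compute an Eulerian cycle of $G_1$ by Corollary 4.2.

The vertex $x_0$ has edges in both graphs. Choose a fragment $(a,x_0,b)$ from $G_0$ and a fragment $(a',x_0,b')$ from $G_1$. Replace them by $(a,x_0,b')$ and $(a',x_0,b)$. This merges the cycle of $G_1$ with one closed trail of $G_0$.

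The fragments now partition the complete graph into as many closed trails as $\pi$ has orbits. They form an Eulerian cycle exactly when $C$ is one cycle. Orienting the edges along these trails gives an equivalent directed instance on a regular tournament.

**Step 5: The MPC protocol.** Give each vertex of $C$ a machine, which learns its two neighbors. Send the arcs of each class to a separate machine, color them there, and return the colors to both endpoints. The vertex machines can then write all the fragments of Step 3.

Send each fragment to a machine representing its middle vertex in $G_0$. Each of these $n$ machines receives $O(n)$ words and thereby learns its adjacency rows in $G_0$ and $G_1$. They run the congested clique algorithm for Step 4, storing its $O(n)$-word transcript, and the machine of $x_0$ exchanges the two fragments. All of this takes $O(1)$ rounds.

Finally, these machines compute the verifier's initial embeddings, and we evaluate it by Lemma A.7. The protocol has $O(L+1)$ rounds, polynomially many machines, and local memory
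$$O(N/q+n+mH)=O(n^{2-5\epsilon/8})=O(N^\delta),\qquad \delta=\frac{2-5\epsilon/8}{2-\epsilon/2}<1.$$
Conjecture 3.1 gives $L=\Omega(\log N)=\Omega(\log n)$. ∎
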